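# Minimax Incremental Ensemble Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Karanikolas and Giannakis bounded the log-loss regret of an incremental ensemble of Gaussian processes (IE-GP) on arbitrary data, assuming a convex Lipschitz loss of bounded curvature. This paper replaces their bound by the exact first-order value of the minimax regret, which is a log-determinant weighted by the Fisher information of the likelihood. A deterministic ensemble of Kalman-type experts attains this value on every input sequence, and no predictor does better even if it knows the inputs in advance. The result covers all continuous standardized kernels on a compact set, and smooth likelihoods that need not be log-concave. It yields exact constants for the Gaussian and Matérn kernels, and shows that worst-case regret $\mathcal O(\log T)$ is possible only for kernels of finite rank. Bayes mixtures, including IE-GP and the exact GP, can exceed the new bound by an arbitrarily large factor, whatever their prior.

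**Index Terms.** Gaussian processes, ensemble learning, online prediction, minimax regret, Fisher information

## 1 Introduction

A Gaussian process (GP) predicts each new output by a probability density function (pdf), and an ensemble of GPs can also select its kernel as the data arrive. When the data obey no generative model, such a predictor is judged by its regret. This is the excess of its cumulative log loss over that of the best function in hindsight.

The main theorem on IE-GP [1, Theorem 1] bounds this regret in terms of the largest curvature of the loss and the number of random features (RFs). The best earlier bound known to us for general likelihoods, that of the exact GP [3], [4], also depends on the largest curvature. Neither comes with a matching lower bound. Our goal is to find the smallest possible regret, including its leading constant, and an incremental ensemble that attains it.

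### 1.1 Related works

**Regret of GPs.** The variational argument of [2] was extended to GPs in [3], [4], which gives the log-determinant bound (3) below. For the Gaussian and Matérn kernels, the worst-case size of the log-determinant is known up to constant factors [5].

**Scalable online kernel learning.** RFs [6] lead to multi-kernel learners with regret of order $\sqrt T$ up to logarithms [7], [8]. For the square loss and the Gaussian kernel, Taylor features give regret $\mathcal O(\log^{d+1}T)$ at polylogarithmic cost [9].

**Minimax log-loss regret.** With known inputs, the minimax regret is the logarithm of the Shtarkov integral [10]. Its precise asymptotics are available for parametric families [11], [12] and for finite-dimensional generalized linear models [13], [14]. For nonparametric classes, entropy methods give rates [15], [16]. For ellipsoids under Gaussian noise, the regret is a tuned log-determinant up to constant factors [17, Proposition 7.1]. Exact constants for a different quantity, the expected regret in a well-specified logistic model with infinite memory, appear in [18].

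**Ideas used here.** Takeuchi and Barron [12] showed that a non-exponential parametric family should be tilted by the difference between its observed and Fisher information. We carry this idea to infinite dimensions, using matrix exponential weights [19] to choose the tilt. The experts also use the online Newton step [20], the slab projection of [21], and a widened plug-in pdf in the spirit of [22]. The lower bound draws outputs around a running estimate, an idea from minimax analyses of the square loss [23], [24].

### 1.2 Contributions

- **c1)** A Fisher-tilted ensemble (FIE-GP) has regret at most $(1+\alpha)\Gamma+\log M+\mathcal O(1)$ over $M$ kernels, for any prescribed $\alpha>0$. Here $\Gamma$ is the Fisher-weighted log-determinant in (9). The loss need not be convex or Lipschitz, and its curvature need not be bounded above (Theorem 1).
- **c2)** On every input sequence, every predictor can be forced to suffer regret $(1-\alpha)\Gamma-\mathcal O(1)$ (Theorem 2). Exact constants follow for the Gaussian and Matérn kernels (Corollary 2).
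- **c3)** Within the assumptions of [1], all Bayes mixtures can be worse than FIE-GP by an arbitrarily large factor (Theorem 3). Hence no sharper analysis of IE-GP or of the exact GP can give c1).
- **c4)** The upper bound extends to finite feature maps, including RFs (Theorem 4). For Gaussian kernels, polylogarithmically many features preserve the optimal constant.

**Notation.** Inner products are written $u^\top v$, also in Hilbert spaces, and $\|u\|_A^2:=u^\top Au$. Primes on the loss denote derivatives in its first argument. The relation $a_T\sim b_T$ means $a_T/b_T\to1$.

## 2 Preliminaries and background

### 2.1 Online prediction and regret

Inputs lie in a compact set $\mathcal X\subset\mathbb R^d$. The likelihood $p(y|z)>0$ is a pdf with respect to a $\sigma$-finite measure $dy$, and $\mathcal L(z;y):=-\log p(y|z)$. At slot $t$ a predictor sees $x_t$, issues a pdf $q_t$, and then sees $y_t$.

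The kernels $\kappa^1,\dots,\kappa^M$ have reproducing kernel Hilbert spaces $\mathcal H^m$. Let $\mathcal F^m$ be the ball of a fixed radius $B>0$ in $\mathcal H^m$. The regret against kernel $m$ is

$$\mathcal R^m(T):=-\sum_{t=1}^T\log q_t(y_t)-\inf_{f\in\mathcal F^m}\sum_{t=1}^T\mathcal L(f(x_t);y_t).\tag{1}$$

Both $B$ and $T$ are known to the predictor. We drop $m$ when only one kernel is involved. We write $\phi(x):=\kappa(x,\cdot)$, and $K$ for the Gram matrix of $X_T:=(x_1,\dots,x_T)$.

For weights $w=(w_1,\dots,w_T)\ge0$, define

$$\gamma(w,K):=\tfrac12\log\det\big(I+\operatorname{diag}(w)K\big)=\tfrac12\log\det\Big(I+\sum_t w_t\phi(x_t)\phi(x_t)^\top\Big).\tag{2}$$

This is nondecreasing in $w$ and in $K$, and $\gamma(sw,K)\le s\gamma(w,K)$ for $s\ge1$.

Put $R:=B+1$ and $\mathcal Z:=[-R,R]$. Let $\bar p(y)$, $H_1(y)$ and $H_2(y)$ be the maxima over $z\in\mathcal Z$ of $p(y|z)$, $|\mathcal L'(z;y)|$ and $|\mathcal L''(z;y)|$. The Fisher information is

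$$J(z):=\int p(y|z)\,\mathcal L'(z;y)^2\,dy,$$

and $J_-$, $J_+$ are its minimum and maximum on $\mathcal Z$.

### 2.2 Existing bounds

If $|\mathcal L''|\le c$, the exact GP with covariance $\kappa/\lambda$ satisfies [3], [4]

$$\mathcal R(T)\le\tfrac\lambda2B^2+\tfrac12\log\det(I+cK/\lambda).\tag{3}$$

Theorem 1 of [1] further assumes that $\mathcal L$ is convex with $|\mathcal L'|\le L$. It bounds the regret of IE-GP against the regularized batch estimate by

$$\frac{(1+\Delta)C_0^2}{2\sigma_\theta^2}+n_{\rm RF}\log\Big(1+\frac{Tc\sigma_\theta^2}{2n_{\rm RF}}\Big)+\log M+\Delta LTC_0,\tag{4}$$

with probability at least $1-2^8(\sigma_v/\Delta)^2e^{-n_{\rm RF}\Delta^2/(4d+8)}$. Here $\sigma_\theta^2$ is the kernel magnitude and $\sigma_v^2$ is the second spectral moment. The constant $C_0$ bounds the $\ell_1$ norm of the kernel coefficients of the batch estimate.

That estimate lies in the ball of radius $C_0$, so upper bounds on (1) with $B=C_0$ apply to the regret of [1]. Conversely, the estimate minimizes the regularized loss, so the regret of [1] is at least $\mathcal R^m(T)-B^2/(2\sigma_\theta^2)$ for every $B$.

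The rate $\mathcal O(\log T)$ is inferred in [1] by taking $\Delta$ of order $(\log T)/T$. For small $\Delta$, however, the stated probability is positive only if $n_{\rm RF}\ge\Delta^{-2}$, and then (4) is at least of order $T^{2/3}$. Corollary 1 will show that the logarithmic rate cannot hold uniformly over the data for a kernel of infinite rank.

## 3 Fisher-tilted ensemble GPs

FIE-GP has three parameters: a tolerance $\eta\in(0,1/2]$, a curvature cap $G>0$, and a scale $\epsilon>0$ with $\rho:=2R\epsilon\le1$.

For each kernel, choose inducing inputs $\bar x_1,\dots,\bar x_k$ such that every $x\in\mathcal X$ has $\|\phi(x)-\phi(\bar x_i)\|\le\epsilon$ for some $i$. Let $P$ be the orthogonal projection onto the span of the $\phi(\bar x_i)$, and set

$$Q:=\epsilon P+(I-P),\qquad\psi_t:=Q\phi(x_t).\tag{5}$$

When $\kappa(x,x)\le1$, we have $\|\psi_t\|\le2\epsilon$. The Gram matrix $K_\psi$ of the $\psi_t$ equals $K$ minus $1-\epsilon^2$ times the Nyström approximation of $K$. Incremental Gram–Schmidt therefore represents $\psi_t$ in $\mathbb R^n$, with $n:=\min\{T,\dim\mathcal H\}$, from kernel evaluations alone.

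Let $\mathcal N\subset P\mathcal F$ be an $\epsilon^2$-net of $P\mathcal F$ with at most $(1+2B/\epsilon^2)^k$ points, and let

$$\Lambda:=\{(1+\eta)^j:\ 0\le j\le\lceil\log T/\log(1+\eta)\rceil\}.$$

There is one expert for each kernel, each $f_0\in\mathcal N$ and each $\lambda\in\Lambda$. It starts from the GP $f_0(x)+\theta^\top Q\phi(x)$, where $\theta$ has mean zero and precision $\lambda I$. Its state consists of a mean $\theta_t$, a precision $A_t$, and an $(n+1)\times(n+1)$ matrix $S_t$. The last records how far the observed curvature has fallen below the Fisher information.

**Prediction.** Given $x_t$, put $b_t:=f_0(x_t)$, $\mathcal Z_t:=[b_t-\rho,b_t+\rho]$, and

$$a_t:=(1-\eta)J(b_t),\qquad A_t:=A_{t-1}+a_t\psi_t\psi_t^\top,\qquad\tau_t:=\psi_t^\top A_t^{-1}\psi_t.\tag{6}$$

Let $\bar\theta_t$ be the projection of $\theta_{t-1}$ onto the slab $\{\theta:|\psi_t^\top\theta|\le\rho\}$ in the norm $\|\cdot\|_{A_{t-1}}$. It is obtained in closed form by moving along $A_{t-1}^{-1}\psi_t$. Define

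$$\hat z_t:=b_t+\psi_t^\top\bar\theta_t,\qquad u_t:=\big(\psi_t,\,-\psi_t^\top\bar\theta_t/R\big),\qquad\omega_t:=\frac{R^2\,u_t^\top e^{S_{t-1}/\epsilon}u_t}{1+\operatorname{tr}e^{S_{t-1}/\epsilon}}.$$

Call an output $y$ *typical* if $\tau_tH_1(y)^2\le1$. For typical $y$, set

$$p_t(y):=p(y|\hat z_t),\qquad g_t(y):=-\mathcal L'(\hat z_t;y),\qquad h_t(y):=\min\Big\{G,\min_{z\in\mathcal Z_t}\mathcal L''(z;y)\Big\}.$$

For all other $y$, set $p_t(y):=\bar p(y)$ and $g_t(y):=h_t(y):=0$. The expert predicts

$$q_t(y)\ \propto\ p_t(y)\exp\Big(\tfrac12\tau_tg_t(y)^2-\omega_th_t(y)\Big).\tag{7}$$

**Correction.** Given $y_t$, the expert updates

$$\theta_t:=\bar\theta_t+g_t(y_t)A_t^{-1}\psi_t,\qquad S_t:=S_{t-1}+\big(a_t-h_t(y_t)\big)u_tu_t^\top.\tag{8}$$

**Algorithm 1 (FIE-GP).**

1. Give each expert the weight $1/(M|\mathcal N||\Lambda|)$ and the state $\theta_0=0$, $A_0=\lambda I$, $S_0=0$.
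2. At slot $t$, predict with the weighted average of the pdfs (7).
3. Multiply each weight by the expert's $q_t(y_t)$, renormalize the weights, and apply (8).

There are $\mathcal O(\log T)$ experts per kernel. Each needs $\mathcal O(n^3)$ arithmetic operations and one normalizing integral or sum over $y$ per slot.

## 4 Regret analysis

The analysis uses the following assumptions.

- **(as1)** For each $y$, the loss $\mathcal L(\cdot;y)$ is twice continuously differentiable on $\mathcal Z$, with $\mathcal L''\ge-c_0$ for a constant $c_0\ge0$. Moreover, $\int\bar p\,(1+H_1^2+H_2)\,dy<\infty$.
- **(as2)** $J(z)>0$ on $\mathcal Z$.
- **(as3)** The kernels are continuous, with $\kappa^m(x,x)=1$.

The Gaussian, logistic, probit, Poisson and Student-$t$ likelihoods satisfy (as1)–(as2).

So does every likelihood allowed in [1], unless it does not depend on $z$. Indeed, $|\mathcal L'|\le L$ gives $\bar p\le e^{LR}p(\cdot|0)$, and (as1) follows. If $\mathcal L$ is convex and $J(z_0)=0$, then $p(\cdot|z)\le p(\cdot|z_0)$ almost everywhere for each $z$, which forces equality.

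With $J_f:=(J(f(x_t)))_{t\le T}$, define

$$\boxed{\ \Gamma(X_T):=\sup_{f\in\mathcal F}\ \inf_{\lambda>0}\Big\{\frac\lambda2\big(B^2-\|f\|^2\big)+\gamma\big(J_f/\lambda,\,K\big)\Big\}.\ }\tag{9}$$

The adversary spends $\|f\|^2$ of its budget $B^2$ on moving to where the likelihood is informative, and the rest on small fluctuations around $f$. If $J$ is largest at $0$, then $f=0$ attains the supremum. Since $J(z)$ is the mean of $\mathcal L''(z;y)$ under $p(\cdot|z)$, we have $J\le c$. Thus $\Gamma$ never exceeds (3), even with $\lambda$ tuned in hindsight.

We first bound the regret of one expert. Write $J_b:=(J(b_t))_{t\le T}$.

**Lemma 1.** *Assume (as1)–(as2) and let $\eta\in(0,1/2]$. There are $G$ and $\epsilon_0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $\lambda\ge1$. For all data with $|b_t|\le B$ and $\|\psi_t\|\le2\epsilon$, and all $\|\theta\|\le R$, the expert (6)–(8) satisfies*

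$$\sum_{t=1}^T\log\frac{p(y_t|b_t+\psi_t^\top\theta)}{q_t(y_t)}\le\frac\lambda2\|\theta\|^2+(1+4\eta)\,\gamma(J_b/\lambda,K_\psi)+\eta\log(n+2).$$

**Proof:** See Sec. 7.1.

**Theorem 1.** *Assume (as1)–(as3) and let $\alpha\in(0,1)$. There are parameters $(\eta,G,\epsilon)$, depending only on $\alpha$, $B$ and the likelihood, for which FIE-GP satisfies*

$$\mathcal R^m(T)\le(1+\alpha)\,\Gamma^m(X_T)+\log M+C^m$$

*for all $m$, all $T$, and all inputs and outputs. The constant $C^m$ depends only on $\alpha$, $B$, $\mathcal X$, $\kappa^m$ and the likelihood.*

**Proof:** See Sec. 7.2.

The algorithm is deterministic, so Theorem 1 covers adaptively chosen data. The converse rests on a counterpart of Lemma 1.

**Lemma 2.** *Assume (as1)–(as2) and let $\eta\in(0,1/10)$. There is $\epsilon_0$ such that, for each $\epsilon\le\epsilon_0$ and $\delta\in(0,1]$, some constant $C$ has the following property. Fix any $T$, any $|b_t|\le B$ and $\|\psi_t\|\le2\epsilon$, and any $r\in[0,B]$. Then there are random $y_1,\dots,y_T$ and a random $\theta$ with $\|\theta\|^2\le r^2+\delta$ such that every predictor satisfies*

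$$\mathbb E\sum_{t=1}^T\log\frac{p(y_t|b_t+\psi_t^\top\theta)}{q_t(y_t)}\ge(1-10\eta)\inf_{\lambda>0}\Big\{\frac\lambda2r^2+\gamma(J_b/\lambda,K_\psi)\Big\}-C.$$

**Proof:** See Sec. 7.3.

**Theorem 2.** *Assume (as1)–(as3), fix a kernel, and let $\alpha\in(0,1)$. There is a constant $C$ with the following property. For every $T$ and $X_T$ there is a distribution of outputs under which every predictor has*

$$\mathbb E\,\mathcal R(T)\ge(1-\alpha)\,\Gamma(X_T)-C.$$

*This includes randomized predictors that know $X_T$ in advance.*

**Proof:** See Sec. 7.4.

Let $\mathcal R^*(X_T)$ be the minimax value of (1) when the inputs $X_T$ are known. Let $\mathcal R^*(T)$ be the minimax value when the adversary also chooses the inputs and reveals them online.

**Corollary 1.** *Under (as1)–(as3), as $T\to\infty$,*

$$\sup_{X_T}\Big|\frac{\mathcal R^*(X_T)}{\Gamma(X_T)}-1\Big|\to0,\qquad\mathcal R^*(T)\sim\sup_{X_T}\Gamma(X_T),\qquad\frac{\mathcal R^*(T)}{\log T}\to\frac{\dim\mathcal H}2\in(0,\infty].$$

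**Proof:** See Sec. 7.5.

### 4.1 Explicit constants

**Corollary 2.** *Assume (as1)–(as2).*

*(a) For a Gaussian kernel of any bandwidth, on a set $\mathcal X$ with nonempty interior,*

$$\mathcal R^*(T)\sim\frac{(\log T)^{d+1}}{2\,(d+1)!\,(\log\log T)^d}.$$

*(b) Consider the Matérn kernel $\kappa(x,x')=\int a\,(a_0+\|v\|^2)^{-\nu-d/2}e^{iv^\top(x-x')}dv$ on $[0,1]^d$. With $\Omega_d$ the volume of the unit ball, put*

$$\beta:=\frac d{2\nu+d},\qquad s:=\frac d{2\nu},\qquad C_\kappa:=\frac{\pi\,\Omega_d\,a^\beta(2\pi)^{d(\beta-1)}}{\sin\pi\beta}.$$

*Let $U:=\sup_{f\in\mathcal F}(B^2-\|f\|^2)\,\|J\circ f\|_s$, where $\|V\|_s:=(\int_{\mathcal X}V^s)^{1/s}$. Then*

$$\mathcal R^*(T)\sim\frac{1+\beta}{2\beta}\,(\beta C_\kappa)^{\frac1{1+\beta}}\,(UT)^{\frac\beta{1+\beta}}.$$

**Proof:** See Sec. 7.6.

For example, the kernel $e^{-|x-x'|}$ on $[0,1]$ has $\beta=1/2$ and $C_\kappa=\sqrt2$, so

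$$\mathcal R^*(T)\sim\tfrac32\,(UT/2)^{1/3}.\tag{10}$$

The optimally tuned bound (3) gives the same expression with $cB^2$ in place of $U$.

| Likelihood | $cB^2$, from (3) | Exact value $U$ |
|---|---|---|
| Logistic | $B^2/4$ | $B^2/4$ |
| Probit | $B^2$ | $2B^2/\pi$ |
| Cauchy | $2B^2$ | $B^2/2$ |
| Poisson with mean $e^z$ | $\infty$ | $\sup_{f\in\mathcal F}(B^2-\lVert f\rVert^2)\int_0^1e^{f}$ |

### 4.2 Suboptimality of Bayes mixtures

A *Bayes mixture* is a predictor with joint pdf $\int\prod_tp(y_t|f(x_t))\,\Pi(df)$. The prior $\Pi$ is arbitrary, and may depend on $T$, on the inputs and on random draws. The exact GP is a Bayes mixture. So is the IE-GP analysed in [1], for every dictionary and every number of RFs.

**Theorem 3.** *Let $\kappa(x,x')=e^{-|x-x'|}$ on $[0,1]$. For $h>0$, let $\mathcal L(z;y)=\sqrt{h^2+(y-z)^2}+\mathrm{const}$, a loss that meets the assumptions of [1]. For all large $T$, every Bayes mixture has worst-case expected regret at least $\frac18(B^2T/h)^{1/3}$. FIE-GP with suitable parameters has regret at most $1.2\,(B^2T)^{1/3}$.*

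**Proof:** See Sec. 7.7.

The ratio of these two bounds tends to infinity as $h\to0$.

## 5 Scalable learning with finite features

Replace $\kappa$ by $\check\kappa(x,x'):=\check\phi(x)^\top\check\phi(x')$, where $\check\phi:\mathcal X\to\mathbb R^n$ and $\|\check\phi\|\le1$. For a finitely supported signed measure $\mu$, write $\|\mu\|_\kappa^2:=\iint\kappa\,d\mu\,d\mu$. The approximation errors are

$$\Delta_1:=\sup_{x,x'}|\check\kappa(x,x')-\kappa(x,x')|,\qquad\Delta_2:=\sup_{|\mu|(\mathcal X)\le1}\big(\|\mu\|_\kappa-\|\mu\|_{\check\kappa}\big)\le\sqrt{\Delta_1}.$$

**Theorem 4.** *Assume (as1)–(as3) and let $\alpha\in(0,1)$. There are parameters, inducing inputs and a constant $C$, none depending on $\check\phi$, with the following property. If $\Delta_1\le\epsilon^2/8$, then on all data FIE-GP run with $\check\kappa$ satisfies*

$$\mathcal R(T)\le(1+\alpha)\Gamma(X_T)+\log M+C+T\big(LB\Delta_2+J_+B^2\Delta_1\big).\tag{11}$$

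*Here $L:=\max_tH_1(y_t)$, and $\mathcal R$ and $\Gamma$ refer to the original kernel. Moreover:*

*(a) For a Gaussian kernel, $n=\mathcal O((\log T/\log\log T)^d)$ Taylor features give $\Delta_1\le T^{-3+o(1)}$.*

*(b) For a shift-invariant kernel with a finite second spectral moment, $n$ RFs give $\Delta_1+\Delta_2=\mathcal O(n^{-1/2}\log^2n)$ at any fixed confidence level.*

**Proof:** See Sec. 7.8.

By (a), Gaussian kernels admit the optimal constant with polylogarithmic arithmetic per slot when $L$ is bounded. By (b), RFs add a term that matches the last term of (4) up to logarithms, while $\Gamma$ replaces the first two terms. Making that RF term negligible in (11) takes more than $T$ features, so we claim no computational saving for RFs at this accuracy.

## 6 Conclusions

To first order, the minimax log-loss regret against a kernel ball is the Fisher-weighted log-determinant (9), on every input sequence. An incremental ensemble attains it for all kernels of a dictionary at once, while Bayes mixtures in general do not.

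The result concerns the leading term. The additive constants and the size of $\mathcal N$ can grow quickly as $\alpha\to0$, and we have neither optimized them nor run numerical tests. Nonsmooth likelihoods and noncompact input sets are not covered.

## 7 Proofs

Below, "for small $\epsilon$" refers to a threshold that depends only on $\eta$, $B$ and the likelihood. By (as1) and dominated convergence, $J$ is continuous and

$$\int p(y|z)\mathcal L'(z;y)\,dy=0,\qquad\int p(y|z)\mathcal L''(z;y)\,dy=J(z).$$

Let $\operatorname{osc}(y)$ be the maximum of $|\mathcal L''(z;y)-\mathcal L''(z';y)|$ over $z,z'\in\mathcal Z$ with $|z-z'|\le2\rho$. Dominated convergence also gives

$$\int\bar p\,\operatorname{osc}\,dy\to0\quad\text{as }\epsilon\to0.\tag{12}$$

### 7.1 Proof of Lemma 1

Choose $G$ with $\int\bar p\,(H_2-G)_+\,dy\le\eta J_-/4$. Put $\zeta_t(y):=a_t-h_t(y)$ and $Z:=J_++c_0+G$, so that $|\zeta_t|\le Z$. Let $z_t:=b_t+\psi_t^\top\theta$ and $D_t:=z_t-\hat z_t$. Both $z_t$ and $\hat z_t$ lie in $\mathcal Z_t\subset\mathcal Z$.

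With $g_t$ and $\zeta_t$ evaluated at $y_t$,

$$\log p(y_t|z_t)\le\log p_t(y_t)+\Big(g_tD_t-\frac{a_t}2D_t^2\Big)+\frac{\zeta_t}2D_t^2.\tag{13}$$

For typical $y_t$ this follows from Taylor's theorem. Otherwise it says that $p(y_t|z_t)\le\bar p(y_t)$.

*The middle term.* By (6) and (8),

$$\|\theta-\theta_t\|_{A_t}^2=\|\theta-\bar\theta_t\|_{A_{t-1}}^2+a_tD_t^2-2g_tD_t+\tau_tg_t^2.$$

Since $\theta$ lies in the slab, $\|\theta-\bar\theta_t\|_{A_{t-1}}\le\|\theta-\theta_{t-1}\|_{A_{t-1}}$. Summing gives

$$\sum_t\Big(g_tD_t-\frac{a_t}2D_t^2\Big)\le\frac\lambda2\|\theta\|^2+\frac12\sum_t\tau_tg_t^2.\tag{14}$$

*The last term.* We have $\|u_t\|^2\le8\epsilon^2$, and we may assume $8\epsilon Z\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then yields

$$\exp(\zeta_tu_tu_t^\top/\epsilon)\preceq I+\epsilon^{-1}(\zeta_t+8\epsilon Z^2)\,u_tu_t^\top.$$

Let $W_t:=1+\operatorname{tr}e^{S_t/\epsilon}$, so that $W_0=n+2$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$, gives

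$$W_t\le W_{t-1}\Big(1+\frac{\omega_t(\zeta_t+8\epsilon Z^2)}{\epsilon R^2}\Big).$$

Now $D_t=u_t^\top(\theta,R)$ and $\|(\theta,R)\|^2\le2R^2$. Also $S_T\preceq(\epsilon\log W_T)I$ and $\log W_T\ge0$. Hence

$$\frac12\sum_t\zeta_tD_t^2\le\epsilon R^2\log W_T\le\epsilon R^2\log(n+2)+\sum_t\omega_t(\zeta_t+8\epsilon Z^2).\tag{15}$$

*The normalizers.* Define

$$N_t:=\int p_t(y)\exp\Big(\tfrac12\tau_tg_t(y)^2+\omega_t\big(\zeta_t(y)+8\epsilon Z^2\big)\Big)dy.$$

By (7), the integrand equals $N_tq_t(y)$. Thus (13)–(15) imply

$$\sum_t\log\frac{p(y_t|z_t)}{q_t(y_t)}\le\frac\lambda2\|\theta\|^2+\epsilon R^2\log(n+2)+\sum_t\log N_t.\tag{16}$$

To bound $N_t$, let $\mathbb E$ denote expectation under $p(\cdot|\hat z_t)$, and for all $y$ put

$$\tilde\zeta(y):=a_t-\min\Big\{G,\min_{z\in\mathcal Z_t}\mathcal L''(z;y)\Big\}+8\epsilon Z^2.$$

Then $|\tilde\zeta|\le2Z$, and

$$\tilde\zeta\le a_t-\mathcal L''(\hat z_t;\cdot)+\operatorname{osc}+(H_2-G)_++8\epsilon Z^2.$$

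By (12), the choice of $G$ and the uniform continuity of $J$, we get $\mathbb E\tilde\zeta\le-\eta J_-/2$ for small $\epsilon$. Since $0\le\omega_t\le8R^2\epsilon^2$, it follows for small $\epsilon$ that

$$\mathbb Ee^{\omega_t\tilde\zeta}\le1-\omega_t\eta J_-/2+4Z^2\omega_t^2\le1.$$

Put $\chi(y):=H_1(y)^2\min\{1,4\epsilon^2H_1(y)^2\}$. Then $\int\bar p\chi\,dy\to0$ as $\epsilon\to0$. Because $\tau_t\le4\epsilon^2$, typical outputs satisfy

$$e^{\tau_tg_t^2/2}-1\le\tau_tg_t^2/2+\tau_t\chi,$$

and all other outputs satisfy $1\le\tau_t\chi$. Therefore, for small $\epsilon$,

$$N_t\le\mathbb Ee^{\omega_t\tilde\zeta}+e^{2Z\omega_t}\tau_t\Big(\frac{J(\hat z_t)}2+\int\bar p\chi\,dy\Big)\le1+\frac{1+\eta}2J(b_t)\tau_t\le1+\frac{1+4\eta}2a_t\tau_t.$$

Finally, $a_t\tau_t\le-\log(1-a_t\tau_t)=\log(\det A_t/\det A_{t-1})$. So $\sum_t\log N_t\le(1+4\eta)\gamma(J_b/\lambda,K_\psi)$. Substituting this in (16) and requiring $\epsilon R^2\le\eta$ proves the lemma. ∎

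### 7.2 Proof of Theorem 1

The joint pdf of the ensemble is the average of the experts' joint pdfs under the initial weights. Its loss therefore exceeds that of any expert by at most $\log(M|\mathcal N||\Lambda|)$.

Fix $f\in\mathcal F$ and choose $f_0\in\mathcal N$ with $\|Pf-f_0\|\le\epsilon^2$. The vector $\theta:=Q^{-1}(f-f_0)$ satisfies $f(x_t)=b_t+\psi_t^\top\theta$ and

$$\|\theta\|^2\le\epsilon^2+B^2-\|Pf\|^2\le B^2-\|f_0\|^2+(1+2B)\epsilon^2\le R^2.$$

Projecting $\theta$ onto the span of the $\psi_t$ preserves both properties.

Put $f_1:=(1-\epsilon)f_0$ and $r^2:=B^2-\|f_1\|^2$. Then $r^2\ge\max\{B^2-\|f_0\|^2,\epsilon B^2\}$. For small $\epsilon$ we thus have $\|\theta\|^2\le(1+\eta)r^2$ and $J_b\le(1+\eta)J_{f_1}$. Also $K_\psi\preceq K$.

Given $\lambda>0$, let $\lambda'$ be the least element of $\Lambda$ that is at least $\min\{\lambda,T\}$. Then $\lambda'\le(1+\eta)\lambda+1$, and

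$$\gamma(J_{f_1}/\lambda',K)\le\gamma(J_{f_1}/\lambda,K)+J_+/2.$$

For $\lambda\le T$ this is monotonicity. For $\lambda>T$ it follows from $\log\det(I+X)\le\operatorname{tr}X$.

Apply Lemma 1 to the expert $(f_0,\lambda')$ and take the infimum over $\lambda$. Since $(1+\eta)(1+4\eta)\le1+7\eta$ and $\log|\Lambda|\le\eta\log T+\mathcal O(1)$,

$$\mathcal R(T)\le(1+7\eta)\Gamma+2\eta\log T+\log M+k\log(1+2B/\epsilon^2)+C',\tag{17}$$

where $C'$ depends only on $\eta$, $B$ and $J_+$. So far we have used only $\kappa(x,x)\le1$ and the property of the inducing inputs.

Under (as3), $\operatorname{tr}K=T$. Taking $f=0$ in (9) and using $\det(I+X)\ge\operatorname{tr}X$ for $X\succeq0$ gives

$$\Gamma\ge\inf_{\lambda>0}\Big\{\frac{\lambda B^2}2+\frac12\log\frac{J_-T}\lambda\Big\}\ge\frac12\log(B^2J_-T).\tag{18}$$

Hence $2\eta\log T\le4\eta\Gamma+\mathcal O(1)$, and $\eta=\alpha/11$ completes the proof. ∎

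### 7.3 Proof of Lemma 2

*A bounded score.* Clip the score $-\mathcal L'(z;y)$ at a high level, center it under $p(\cdot|z)$, and scale it to unit variance. Call the result $\xi(z;y)$. By (as1), the $L^2$ error of clipping tends to zero uniformly in $z\in\mathcal Z$ as the level grows. By (as2), we can thus fix the level and a constant $G'$ so that

$$|\xi|\le G',\qquad-\int p(y|z)\,\mathcal L'(z;y)\,\xi(z;y)\,dy\ge(1-\eta)\sqrt{J(z)}.\tag{19}$$

*Deterministic quantities.* Work in the span of the $\psi_t$. In this proof, put

$$J_t:=J(b_t),\qquad A_t:=\lambda I+\sum_{i\le t}J_i\psi_i\psi_i^\top,\qquad v_t:=A_t^{-1}\psi_t,\qquad\tau_t:=\psi_t^\top v_t.$$

The function $\varphi(\lambda):=\operatorname{tr}(\lambda^{-1}I-A_T^{-1})$ is continuous and nonincreasing, and it tends to zero. Let $\lambda_0$ be a large constant, depending only on $\eta$, $\delta$, $B$ and the likelihood. Take the least $\lambda\ge\lambda_0$ with $\varphi(\lambda)\le r^2+\delta/2$. Either $\lambda=\lambda_0$ or equality holds, so

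$$\lambda\varphi(\lambda)\ge\lambda r^2-\lambda_0B^2.\tag{20}$$

Both $\|v_t\|$ and $\tau_t$ are at most $1/\lambda_0$, so we may assume $J_t\tau_t\le\eta$. The Sherman–Morrison formula gives

$$J_tv_tv_t^\top=(1-J_t\tau_t)(A_{t-1}^{-1}-A_t^{-1}).$$

Hence $\Sigma:=\sum_tJ_tv_tv_t^\top$ and $V_t:=\sum_{i>t}J_i(\psi_t^\top v_i)^2$ satisfy

$$\Sigma\preceq\lambda^{-1}I,\qquad(1-\eta)\varphi(\lambda)\le\operatorname{tr}\Sigma\le\varphi(\lambda),\qquad V_t\le\tau_t.\tag{21}$$

Exchanging the order of summation also gives

$$\sum_tJ_tV_t\le\sum_iJ_i\,v_i^\top(A_i-\lambda I)v_i=\sum_tJ_t\tau_t-\lambda\operatorname{tr}\Sigma.\tag{22}$$

*The adversary.* Start at $\theta_0=0$. At slot $t$, put $\hat z_t:=b_t+\psi_t^\top\theta_{t-1}$, draw $y_t\sim p(\cdot|\hat z_t)$, and set

$$\theta_t:=\theta_{t-1}+e_t\sqrt{J_t}\,\xi_tv_t.$$

Here $\xi_t:=\xi(\hat z_t;y_t)$, and $e_t$ is the indicator of $\|\theta_{t-1}\|^2\le r^2+3\delta/4$. Once $e_t=0$, the process stays fixed. Its steps have norm at most $G'\sqrt{J_+}/\lambda_0$. For large $\lambda_0$, therefore, $\|\theta_t\|^2\le r^2+\delta\le R^2$ for all $t$.

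Take $\theta:=\theta_T$. Both $\hat z_t$ and $z_t:=b_t+\psi_t^\top\theta$ then lie in $\mathcal Z_t$.

*Stopping is rare.* The process $\theta_t$ is a martingale with $\mathbb E\theta_t\theta_t^\top\preceq\Sigma\preceq\lambda^{-1}I$. The process $Y_t:=\|\theta_t\|^2-\sum_{i\le t}e_iJ_i\|v_i\|^2$ is also a martingale, with increments

$$e_t\Big(2\sqrt{J_t}\,\xi_t\,v_t^\top\theta_{t-1}+J_t\|v_t\|^2(\xi_t^2-1)\Big).$$

It follows that $\mathbb EY_T^2\le(8/\lambda+2J_+G'^2/\lambda^2)\operatorname{tr}\Sigma$, where $\operatorname{tr}\Sigma\le r^2+\delta/2\le R^2$. The event $e_T=0$ forces $Y_T>\delta/4$. By Chebyshev's inequality, for large $\lambda_0$,

$$\varpi:=\Pr(e_T=0)\le\eta\qquad\text{and}\qquad c_0\varpi\le\eta J_-.$$

*The gain per slot.* Let $g_t:=-\mathcal L'(\hat z_t;y_t)$, $\bar h_t:=\max_{z\in\mathcal Z_t}\mathcal L''(z;y_t)$ and $D_t:=z_t-\hat z_t$. Taylor's theorem gives

$$\log\frac{p(y_t|z_t)}{p(y_t|\hat z_t)}\ge g_tD_t-\frac12\bar h_tD_t^2.\tag{23}$$

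Write $D_t=e_t\sqrt{J_t}\,\tau_t\xi_t+\psi_t^\top(\theta_T-\theta_t)$. Given $y_1,\dots,y_t$, the second summand has mean zero and a second moment $\tilde V_t\le V_t$. Moreover, $\mathbb E(V_t-\tilde V_t)\le\varpi V_t$.

For small $\epsilon$ we have $J(\hat z_t)\ge(1-\eta)^2J_t$. By (19),

$$\mathbb E\,g_tD_t\ge(1-\varpi)(1-\eta)^2J_t\tau_t\ge(1-3\eta)J_t\tau_t.$$

For small $\epsilon$, (12) gives $\mathbb E\bar h_t\le(1+\eta)J_t$. Using $\bar h_t\ge-c_0$ and (21), we obtain for large $\lambda_0$

$$\begin{aligned}\mathbb E\,\bar h_tD_t^2&=J_t\tau_t^2\,\mathbb E[e_t\bar h_t\xi_t^2]+V_t\,\mathbb E\bar h_t-\mathbb E[\bar h_t(V_t-\tilde V_t)]\\&\le J_t\tau_t^2G'^2\!\int\!\bar pH_2\,dy+(1+\eta)J_tV_t+c_0\varpi V_t\\&\le J_tV_t+3\eta J_t\tau_t.\end{aligned}$$

*Summation.* By (22) and (23),

$$\mathbb E\sum_t\log\frac{p(y_t|z_t)}{p(y_t|\hat z_t)}\ge\frac{1-9\eta}2\sum_tJ_t\tau_t+\frac\lambda2\operatorname{tr}\Sigma.$$

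Since $J_t\tau_t\le\eta$,

$$\sum_tJ_t\tau_t\ge-(1-\eta)\sum_t\log(1-J_t\tau_t)=2(1-\eta)\,\gamma(J_b/\lambda,K_\psi).$$

With (20) and (21), the expectation above is therefore at least

$$(1-10\eta)\Big\{\frac\lambda2r^2+\gamma(J_b/\lambda,K_\psi)\Big\}-\frac{\lambda_0B^2}2.$$

Replacing $p(y_t|\hat z_t)$ by $q_t(y_t)$ adds a Kullback–Leibler divergence, which is nonnegative. ∎

### 7.4 Proof of Theorem 2

Choose $f\in\mathcal F$ within $1$ of the supremum in (9), and take $P$, $Q$ and $\psi_t$ from (5). Apply Lemma 2 with offsets $b_t=(Pf)(x_t)/(1+\epsilon)$, features $\psi_t/(1+\epsilon)$, $r^2=B^2-\|f\|^2$ and $\delta=\min\{1,\epsilon B^2\}$.

The comparator in the lemma is then the function $(Pf+Q\theta)/(1+\epsilon)$. It belongs to $\mathcal F$, because

$$\|Pf+Q\theta\|^2\le\|f\|^2+2\epsilon\|f\|\|\theta\|+\|\theta\|^2\le(1+\epsilon)\big(\|f\|^2+\|\theta\|^2\big)\le(1+\epsilon)^2B^2.$$

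Next, $|b_t-f(x_t)|\le2\epsilon B$. Hence $J_b/(1+\epsilon)^2\ge(1-\eta)J_f$ for small $\epsilon$.

Finally, $K_\psi\preceq K\preceq\epsilon^{-2}K_\psi$, and $K-K_\psi$ has rank at most $k$. Let $W=\operatorname{diag}(w)^{1/2}$. At most $k$ eigenvalues of $(I+WK_\psi W)^{-1}(I+WKW)$ differ from $1$, and none exceeds $\epsilon^{-2}$. So for all weights $w$,

$$\gamma(w,K_\psi)\ge\gamma(w,K)-k\log(1/\epsilon).$$

Together these facts give

$$\mathbb E\mathcal R(T)\ge(1-11\eta)\Gamma-1-k\log(1/\epsilon)-C.$$

Take $\eta=\alpha/11$. The output distribution does not depend on the predictor, so the bound can be averaged over the predictor's randomness. ∎

### 7.5 Proof of Corollary 1

By (18), $\Gamma\to\infty$ uniformly in $X_T$. The first two claims thus follow from Theorems 1 and 2, since $\alpha$ is arbitrary.

If $\dim\mathcal H=n<\infty$, taking $\lambda=1$ gives $\Gamma\le B^2/2+\frac n2\log(1+J_+T)$.

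If $\dim\mathcal H\ge n$, choose $n$ points with a nonsingular Gram matrix $K_0$, and use each at least $\lfloor T/n\rfloor$ times. Then

$$\gamma(J_f/\lambda,K)\ge\tfrac12\log\det\big(J_-\lfloor T/n\rfloor K_0/\lambda\big).\tag{24}$$

Taking $f=0$ and minimizing over $\lambda$ in (9) gives $\Gamma\ge\frac n2\log T-\mathcal O(1)$. ∎

### 7.6 Proof of Corollary 2

By Corollary 1, it suffices to evaluate $\sup_{X_T}\Gamma$.

**(a)** After translating and scaling, $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ and $[0,l]^d\subset\mathcal X\subset\{\|x\|\le r_0\}$ for some $l,r_0>0$. The kernel has the Taylor features

$$e_{\mathbf j}(x):=e^{-\|x\|^2/2}\,x^{\mathbf j}/\sqrt{\mathbf j!},\qquad\text{with}\quad\sum_{|\mathbf j|=i}e_{\mathbf j}(x)^2\le r_0^{2i}/i!.$$

Let $N:=\lfloor\log T/\log\log T\rfloor$. Then $N\log N\sim\log T$, and $\log i!=i\log N+\mathcal O(N)$ uniformly for $i\le3N$. In particular,

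$$\sum_{i>3N}(i+1)^d\,r_0^{2i}/i!\le T^{-3+o(1)}.\tag{25}$$

Also, a Riemann sum shows that

$$\sum_{|\mathbf j|\le N}\Big(1-\frac{|\mathbf j|}N\Big)\log T\sim\frac{N^d\log T}{(d+1)!}.\tag{26}$$

For the upper bound take $\lambda=1$. Hadamard's inequality in the feature coordinates gives

$$2\gamma(J_f,K)\le\sum_{\mathbf j}\log\big(1+J_+T\,r_0^{2|\mathbf j|}/|\mathbf j|!\big).$$

For $|\mathbf j|\le3N$, the summand is $(1-|\mathbf j|/N)_+\log T+o(\log T)$ uniformly. The other terms sum to $o(1)$ by (25). Now (26) gives the upper bound.

For the lower bound, use (24) with the $n=\binom{N+d}d$ points $l\mathbf i/N$, $|\mathbf i|\le N$. In the Newton basis their Vandermonde matrix is triangular, with diagonal entries $(l/N)^{|\mathbf j|}\mathbf j!$. Keeping only the features with $|\mathbf j|\le N$, we get

$$\det K_0\ge\prod_{|\mathbf j|\le N}e^{-r_0^2}\,(l/N)^{2|\mathbf j|}\,\mathbf j!.$$

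For $\lambda\le(\log T)^{d+2}$, (24) therefore gives

$$2\gamma\ge\sum_{|\mathbf j|\le N}\big(1-|\mathbf j|/N-o(1)\big)\log T,$$

and (26) applies. For larger $\lambda$ and $f=0$, the term $\lambda B^2/2$ already exceeds the claimed value.

**(b)** Regard $\kappa$ as a kernel on $\mathbb R^d$. For a finite measure $\mu$, put

$$C_\mu:=\int\phi\phi^\top d\mu,\qquad F(\mu):=\log\det(I+C_\mu),\qquad d_{\rm eff}(\mu):=\operatorname{tr}\big[C_\mu(I+C_\mu)^{-1}\big].$$

We use Widom's theorem [25] in the following form. Let $\mu$ have a density $V$ that is continuous and positive on a closed cube and zero elsewhere. Then the number of eigenvalues of $C_\mu$ above $\sigma$ is asymptotic to

$$\frac{\sin\pi\beta}\pi\,C_\kappa\,\sigma^{-\beta}\int V^\beta\qquad\text{as }\sigma\to0.$$

Integrating this count against $u/(1+u\sigma)$ and $u/(1+u\sigma)^2$ gives, as $u\to\infty$,

$$F(u\mu)\sim C_\kappa u^\beta\int V^\beta,\qquad d_{\rm eff}(u\mu)\sim\beta F(u\mu).\tag{27}$$

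*Upper bound.* Let $\mu$ be any measure of mass $u|E|$ on a cube $E$. Let $E'$ be the concentric cube whose sides are longer by $2l$. Let $\mu'$ and $\mu''$ be $u$ times Lebesgue measure on $E'$ and on $[0,l]^d$.

For $x\in E$ and $x'\in[0,l]^d$, the cube $x-x'+[0,l]^d$ lies in $E'$. By monotonicity and shift invariance,

$$\phi(x)^\top(I+C_{\mu'})^{-1}\phi(x)\le\phi(x')^\top(I+C_{\mu''})^{-1}\phi(x').$$

Averaging over $x'$ bounds the left side by $d_{\rm eff}(\mu'')/(ul^d)$. The tangent inequality for the concave function $F$ at $\mu'$, with (27), now gives

$$F(\mu)\le F(\mu')-d_{\rm eff}(\mu')+\frac{|E|}{l^d}\,d_{\rm eff}(\mu'')=C_\kappa u^\beta\big((1-\beta)|E'|+\beta|E|+o(1)\big).$$

Given $\eta>0$, take $l$ small. Then, uniformly over measures $\mu$ on $E$,

$$F(\mu)\le(1+\eta)\,C_\kappa|E|^{1-\beta}\mu(E)^\beta+\mathcal O(1).$$

The ball $\mathcal F$ is equicontinuous. So $\mathcal X$ splits into finitely many cubes on each of which every $J\circ f$ varies by a factor of at most $1+\eta$. Subadditivity of $F$ and Hölder's inequality, with $s=\beta/(1-\beta)$, yield

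$$2\gamma(J_f/\lambda,K)\le(1+\eta)^2\,C_\kappa\big(T\|J\circ f\|_s/\lambda\big)^\beta+\mathcal O(1),\tag{28}$$

uniformly in $f$, $\lambda$ and $X_T$.

*Lower bound.* Fix $f$ with $\|f\|<B$. Draw the $x_t$ independently from the density proportional to $(J\circ f)^s$. The operator $\hat C:=\sum_tJ(f(x_t))\phi(x_t)\phi(x_t)^\top$ has mean $TC_\mu$, where the density $V$ of $\mu$ satisfies $\int V^\beta=\|J\circ f\|_s^\beta$.

Compress $\hat C$ to the eigenvectors of $TC_\mu$ with eigenvalue at least $\log^2T$, of which there are $n\le J_+T$, and whiten it. The result is a sum of independent positive semidefinite matrices of norm at most $L_0:=J_+/\log^2T$, and its mean is $I$. By the matrix Chernoff bound [26], the least eigenvalue of such a sum is below $1-\eta$ with probability at most $ne^{-\eta^2/(2L_0)}$, which tends to zero.

Hence, for some inputs, the top $n$ eigenvalues of $\hat C$ are at least $1-\eta$ times those of $TC_\mu$. By Widom's theorem, the other eigenvalues of $TC_\mu$ sum to $\mathcal O(T^\beta\log^2T)$. For any fixed $A>1$, (27) therefore gives

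$$2\gamma(J_f/\lambda,K)\ge(1-\eta-o(1))\,C_\kappa\big(T\|J\circ f\|_s/\lambda\big)^\beta\tag{29}$$

uniformly for $\lambda T^{-\beta/(1+\beta)}\in[1/A,A]$. The two terms of (9) are monotone in $\lambda$. For large $A$, one of them alone thus exceeds the claimed value outside this range.

The claim follows from (28), (29) and the identity

$$\inf_{\lambda>0}\tfrac12\big\{\lambda r^2+C_\kappa(u/\lambda)^\beta\big\}=\frac{1+\beta}{2\beta}(\beta C_\kappa)^{\frac1{1+\beta}}(ur^2)^{\frac\beta{1+\beta}},$$

on taking the supremum over $f$ and letting $\eta\to0$. ∎

### 7.7 Proof of Theorem 3

Here $|\mathcal L'|\le1$ and $0\le\mathcal L''\le1/h$. Thus $J\le1$ and $U\le B^2$. The bound for FIE-GP follows from Theorem 1, Corollary 1 and (10), since $\frac32\,2^{-1/3}<1.2$.

For the lower bound, put

$$N:=\lfloor(B^2T/(24h))^{1/3}\rfloor,\qquad n:=\lfloor T/N\rfloor,\qquad a:=B/(2N).$$

Split $[0,1]$ into $N$ equal intervals. Use each midpoint $n$ times as an input, and put the remaining inputs at $0$.

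For $\sigma\in\{\pm1\}^N$, let $f_\sigma$ be a tent of height $\sigma_ja$ on interval $j$, and zero outside $[0,1]$. Then $\|f_\sigma\|^2\le\frac12\int_{\mathbb R}(f_\sigma^2+f_\sigma'^2)\le B^2$. Take the outputs $y_t=f_\sigma(x_t)$.

Let $\varrho(u):=\sqrt{h^2+u^2}-h$. For large $T$ we have $a\le h$ and $n\ge T/(2N)$, so $n\varrho(a)\ge na^2/(3h)\ge1$. The regret of a Bayes mixture against $f_\sigma$ is $-\log m_\sigma$, where

$$m_\sigma:=\int\exp\Big(-\sum_t\varrho\big(f_\sigma(x_t)-f(x_t)\big)\Big)\Pi(df).$$

Every real number is at distance at least $a$ from one of $\pm a$. Summing over the signs inside the integral therefore gives $\sum_\sigma m_\sigma\le(1+e^{-1})^N$. By Jensen's inequality, the regret averaged over $\sigma$ is at least

$$N\log\frac2{1+e^{-1}}>0.379\,N.$$

This bound survives averaging over a random $\Pi$. Since $0.379/24^{1/3}>1/8$, the theorem follows. ∎

### 7.8 Proof of Theorem 4

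Choose the inducing inputs so that every $x$ has $\|\phi(x)-\phi(\bar x_i)\|^2\le\epsilon^2/2$ for some $i$. Then $\|\check\phi(x)-\check\phi(\bar x_i)\|^2\le\epsilon^2/2+4\Delta_1\le\epsilon^2$. So (17) holds for $\check\kappa$, with its own quantity $\check\Gamma$ and with a $k$ that does not depend on $\check\phi$.

*Comparators.* For $f\in\mathcal F$, the minimax theorem gives

$$\min_{\|\theta\|\le\|f\|}\max_t\big|f(x_t)-\theta^\top\check\phi(x_t)\big|=\max_\mu\Big\{\int f\,d\mu-\|f\|\,\|\mu\|_{\check\kappa}\Big\}\le B\Delta_2,\tag{30}$$

where $\mu$ ranges over signed measures on the inputs with total variation at most $1$. Passing from the ball of $\check\kappa$ to that of $\kappa$ thus costs at most $TLB\Delta_2$.

*Log-determinants.* Let $\check f$ lie in the ball of $\check\kappa$. By (30) with the kernels exchanged, some $f$ with $\|f\|\le\|\check f\|$ is within $B\sqrt{\Delta_1}\le B\epsilon$ of $\check f$ on the inputs. For small $\epsilon$ this gives $J_{\check f}\le(1+\eta)J_f$.

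Put $r^2:=B^2-\|f\|^2\ge B^2-\|\check f\|^2$. If $r=0$, then $\check f$ contributes zero to $\check\Gamma$. Otherwise, let $\lambda$ attain the infimum in (9) for $f$. With $\check K$ the Gram matrix of $\check\kappa$, set

$$W:=\operatorname{diag}(J_f/\lambda)^{1/2},\qquad X:=WKW,\qquad E:=W(\check K-K)W.$$

Stationarity in $\lambda$ gives $\operatorname{tr}[X(I+X)^{-1}]=\lambda r^2$. Also $\operatorname{tr}E\le0$ and $\|E\|\le J_+T\Delta_1/\lambda$. By concavity,

$$\log\det(I+X+E)-\log\det(I+X)\le\operatorname{tr}E-\operatorname{tr}\big[X(I+X)^{-1}E\big]\le J_+B^2T\Delta_1.$$

Hence $\check\Gamma\le(1+\eta)(\Gamma+J_+B^2T\Delta_1/2)$. With (17), (18) and $\eta$ small enough, this proves (11).

**(a)** Keep the Taylor features with $|\mathbf j|\le3N$ from Sec. 7.6(a), and apply (25).

**(b)** The uniform bound of [6, Claim 1] gives $\Delta_1=\mathcal O(\sqrt{\log n/n})$.

For $\Delta_2$ we use [27, Theorem 1] with the square loss. Consider a class of functions bounded by $1$, with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$ over $n$ independent samples, all its members $g$ satisfy

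$$(\mathbb Eg^2)^{1/2}\le(\hat{\mathbb E}g^2)^{1/2}+\mathcal O\Big(\mathfrak R_n\log^{3/2}n+\sqrt{\log(1/\delta)/n}\Big),$$

where $\hat{\mathbb E}$ is the sample mean.

Take the frequencies $v$ as the samples. Apply the bound to the functions $\int\cos(v^\top x)\,d\mu$ and to the functions $\int\sin(v^\top x)\,d\mu$, with $\mu$ of total variation at most $1$ on an $n^{-1/2}$-net of $\mathcal X$. Each class is the absolute convex hull of $\mathcal O(n^{d/2})$ functions bounded by $1$, so $\mathfrak R_n=\mathcal O(\sqrt{\log n/n})$. For such $\mu$ it follows that

$$\|\mu\|_\kappa\le\|\mu\|_{\check\kappa}+\mathcal O(n^{-1/2}\log^2n).$$

Moving the atoms of a general $\mu$ to the net changes the two norms by at most $(\mathbb E\|v\|^2/n)^{1/2}$ and $(\hat{\mathbb E}\|v\|^2/n)^{1/2}$. By Markov's inequality, both are $\mathcal O(n^{-1/2})$ at any fixed confidence level. ∎
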